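# Safe Exploration Method with Optimal Regret for Unmodeled Nonlinear Dynamics under Gaussian Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns on a physical system has to stay safe while it improves. For nonlinear systems under Gaussian disturbance, a linear approximation model with an error bound can be used to enforce a chance constraint at every timestep. We show that such rough knowledge is also enough to learn at the optimal rate. The unknown part of the input-affine dynamics may be any bounded measurable function: no smoothness, model class or reset is assumed. Given a finite policy class $\Pi$ and one conservative policy with safety margin $\gamma$, our method satisfies the chance constraint at each of $T$ timesteps. Its regret against the best safe policy in $\Pi$ is $\tilde O(\gamma^{-1}\sqrt{T\log|\Pi|})$. For dynamics of Hölder smoothness $s$ in dimension $n$, it achieves regret $\tilde O(\gamma^{-1}T^{(s+n)/(2s+n)})$ against all safe causal controllers. We prove that both rates are optimal, in fixed dimension, up to logarithmic factors.

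## 1 Introduction

Reinforcement learning (RL) on a real system faces two demands. The state should respect its constraints throughout learning, and the performance should approach that of the best controller respecting them.

Okawa, Sasaki, Yanami and Namerikawa [1] addressed the first demand for unknown input-affine systems under Gaussian disturbance. Their method switches between exploratory and conservative inputs, and it satisfies a chance constraint at every timestep. They gave no guarantee for the second demand. Their switching rule is based on worst-case error bounds that never shrink, so it can exclude good safe policies forever.

The usual remedy is to learn a model. This is unavailable when only an error bound is known, because a bounded measurable function cannot be estimated at any uniform rate.

In this study, we meet both demands without learning the dynamics. However irregular the dynamics are, the disturbance makes every state density analytic. We use this to evaluate all candidate policies from data generated by nearly optimal ones. Our contributions are the following.

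- We propose a method that satisfies the chance constraint at every timestep of a single trajectory, and has regret $\tilde O(\gamma^{-1}\sqrt{T\log|\Pi|})$ for an arbitrary finite class $\Pi$ (Theorem 1).
- We deduce square-root regret for parametrized policies such as neural networks. When a model class is available, we deduce regret bounds against all safe causal controllers, and safety persists if that class is wrong (Corollary 1).
- We prove lower bounds that match the dependence on $T$, $|\Pi|$ and $\gamma$, and also the Hölder rate (Theorem 2).

Section 2 formulates the problem and Section 3 describes the method. Section 4 gives its guarantees, and Section 5 evaluates the regret rate. Sections 6 and 7 contain limitations and conclusions. Complete proofs are in Appendix A.

### Comparison with related works

Regret under constraints at every timestep has mainly been studied for linear systems. Li et al. [2] proved $\tilde O(T^{2/3})$ regret against linear controllers. Schiffer and Janson [3] obtained $\tilde O(\sqrt T)$ for scalar systems against truncated linear controllers. Hutchinson et al. [4] obtained $\tilde O(\sqrt T)$ for multidimensional linear systems with chance constraints, against linear controllers.

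Guarantees for nonlinear systems, such as [5, 6], place the unknown dynamics in a known kernel or feature space. Square-root bounds for tabular average-reward problems [7] control cumulative violation. Saligrama [8] showed that safety can force linear regret when informative safe experiments cannot be repeated. To our knowledge, square-root regret for the nonlinear systems considered here was not known even without constraints.

Competing with a policy class without a correct model or value function class is called agnostic RL. It can require exponentially many samples [9, 10]. Two works are closest to our way around this obstacle. Ren et al. [11] observed that Gaussian noise gives the transition kernel a spectral representation, and used it with a model class containing the true dynamics. Huang, Chen and Jiang [12] estimated the state distributions of all policies in a class when next-state densities lie in a known linear space. They obtained sample complexity bounds for episodic problems with finitely many actions. We share this viewpoint on densities. The additional difficulty here is to collect the data safely, with continuous inputs, without resets, and at square-root regret.

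Our method also uses policy elimination [13], the elliptical potential argument [14], stationarity equations for off-policy evaluation [15], the idea of known states [16], and virtual queues [17]. An inverse dependence on the safety margin appears in constrained bandits [18].

## 2 Problem formulation

We consider the system
$$x_{k+1}=F(x_k,u_k)+w_k,\qquad F(x,u)=f(x)+G(x)u,$$
with observed state $x_k\in\mathbb R^n$, input $u_k\in U=[-1,1]^m$, and given $x_0$. The functions $f$ and $G$ are Borel measurable and unknown. After each step the controller observes $c_{k+1}=c(x_k,u_k,w_k)$, where $c$ is also Borel measurable and unknown.

Fix a horizon $T\ge2$, a Borel safe set $\mathcal X_s$, and $\eta\in(0.5,1)$. Put $\alpha=1-\eta$. A causal, possibly randomized controller is *safe* if
$$\Pr\{x_k\in\mathcal X_s\}\ge\eta,\qquad k=1,\dots,T. \tag{1}$$
Its cost is $\mathrm{Cost}=\mathbb E\sum_{k=1}^Tc_k$. Its *regret* against a class of controllers is its cost minus the infimum of the costs of the safe members of that class. A *policy* is a stationary feedback law, possibly randomized, that is, a Markov kernel from $\mathbb R^n$ to $U$.

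We make four assumptions.

**Assumption 1.** The disturbances $w_k$ are independent with law $\mathcal N(0,I)$.

**Assumption 2.** A Schur stable matrix $A$ and a number $D$ are known such that $|F(x,u)-Ax|\le D$ for all $x\in\mathbb R^n$ and $u\in U$.

**Assumption 3.** A policy $\pi^{\rm safe}$ and a number $\gamma>0$ are known such that $\pi^{\rm safe}$ satisfies (1) with $\eta+\gamma$ in place of $\eta$.

**Assumption 4.** We have $0\le c(x,u,w)\le1+|x|^2$. For each $x$, the mean $\mathbb E\,c(x,u,w_0)$ is a polynomial in $u$ of degree at most two.

A Gaussian disturbance with known mean and positive definite covariance reduces to Assumption 1 by a change of coordinates. A system within bounded error of a known stabilizable linear model reduces to Assumption 2 by writing the physical input as $K_0x+\rho u$. Here $K_0$ is a stabilizing gain and $\rho$ is as large as desired.

After these reductions and a scaling of the cost, the pendulum and manipulator of [1] satisfy Assumptions 1, 2 and 4. Unlike [1], we bound the whole error vector, rather than its components along the constraints. Assumption 3 plays the role of the conservative inputs in [1].

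## 3 Safe exploration method with policy elimination and conservative inputs

Let $\Pi$ be a finite set of policies and put $L=\log(2|\Pi|)$. Its members need not be safe.

### 3.1 Constants and queries

Define
$$r=\Big(\sum_{i\ge0}\|A^i\|\Big)\big(|x_0|+D+\sqrt n+4\sqrt{\log T}\big),\qquad R=(\|A\|+1)r.$$
The letter $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le(R+m)^{C(n+m)}b$. For fixed $n,m,A,D,x_0$, this hides a power of $\log T$.

For the analysis, define the *truncated system* by setting $F=0$ and $c=0$ when $|x|>r$. Then $|F|\le R$. We divide all costs by $1+r^2$, so that the truncated costs lie in $[0,1]$.

Let $P_\pi$ be the transition kernel of the truncated system under $\pi$. The method uses an integer $H\ge1$ such that
$$\sup_{x,x'}\mathrm{TV}\big(P_\pi^H(x,\cdot),P_\pi^H(x',\cdot)\big)\le\tfrac12\qquad\text{for all }\pi\in\Pi\cup\{\pi^{\rm safe}\}. \tag{2}$$
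Lemma 1 supplies such an $H$ from the prior knowledge. Let $p_\pi$ be the stationary law, $c_\pi$ the stationary mean cost, and $v_\pi=p_\pi(\mathbb R^n\setminus\mathcal X_s)$.

Put $d=C_0\lceil R+m\rceil^4$ and $Z=d^{6(n+m)}$, where $C_0$ is a sufficiently large absolute integer. Since $n\le R^2$ and $\log T\le R^2$, we have
$$Z\lesssim1,\qquad (ZT)^{200}\le2^d. \tag{3}$$

Partition $[-d,d]^n$ into cubes of side $d^{-3}$, called *cells*. Write $\langle g\rangle_Q$ for the average of $g$ over a cell $Q$. On each cell, take the tensor Legendre polynomials of degree at most $d$ in each coordinate, orthonormal for this average and extended by zero. Denote all these functions by $e_a$, and let $Q(a)$ be the cell of $e_a$. The constant function on $Q$ has index $Q$.

Similarly, let $\psi(u)$ be the vector of orthonormal tensor Legendre polynomials on $U$ of coordinate degree at most $d$. Put $\psi_\pi(x)=\mathbb E_{u\sim\pi(x)}\psi(u)$. The number of indices $a$, the dimension of $\psi$, and the quantities $\sum_a|e_a(x)|$, $\sum_ae_a(x)^2$ and $|\psi(u)|^2$ are all at most $Z$.

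Let $h=1+H\lceil5\log_2T\rceil$. A *query* $(\sigma,\pi)$ applies policy $\sigma$ for $h-1$ steps and then $\pi$ for one step. It records the last transition $x\to x'$ and its cost. Its *outcomes* are this cost, the indicator $\mathbf1\{x\notin\mathcal X_s\}$, and all the numbers $e_b(x')$. For an outcome $Y$, put
$$t_\pi(a,Y)=\big\langle e_a(x)\,\mathbb E[Y\mid x,\ u\sim\pi(x)]\big\rangle_{Q(a)}.$$

### 3.2 Local evaluation

This procedure receives a cell $Q$, a set $\Gamma\subseteq\Pi$, an accuracy $\delta$, and a number $\mu$. For each $\pi\in\Gamma$ it also receives a *guide* $\sigma(\pi)$, a policy intended to visit $Q$ with stationary probability at least $\mu$. Put $B=\lceil Z^5/\delta\rceil$ and $M=\lceil Z^5/(\delta\mu)\rceil$.

1. Set $V_0(x)=2^{-d}I$. For $i=1,\dots,B$, choose $\pi^{(i)}\in\Gamma$ maximizing $\langle\min\{1,\psi_\pi^\top V_{i-1}^{-1}\psi_\pi\}\rangle_Q$. Set $V_i=V_{i-1}+\psi_{\pi^{(i)}}\psi_{\pi^{(i)}}^\top$. For $\pi\in\Gamma$, define the functions
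$$s_\pi=\psi_\pi^\top V_B^{-1}\psi_\pi,\qquad \beta_{\pi,i}=\mathbf1\{s_\pi\le1\}\,\psi_\pi^\top V_B^{-1}\psi_{\pi^{(i)}}.$$

2. For each $i$, make a batch of $2M$ queries $(\sigma(\pi^{(i)}),\pi^{(i)})$, with recorded states $x_{ij}$ and outcomes $Y_{ij}$. For $x\in Q$, put
$$\hat\varrho_i(x)=\frac1M\sum_{j\le M}\sum_{a:Q(a)=Q}e_a(x_{ij})e_a(x),\qquad \lambda_i(x)=\frac1{\max\{\hat\varrho_i(x),\mu/4\}}.$$

3. For each $\pi\in\Gamma$, each $a$ with $Q(a)=Q$, and each outcome $Y$, form
$$\sum_{i=1}^B\frac1M\sum_{j>M,\ x_{ij}\in Q}e_a(x_{ij})\,\beta_{\pi,i}(x_{ij})\,\lambda_i(x_{ij})\,Y_{ij}. \tag{4}$$

4. Perform steps 2 and 3 a total of $\lceil8(L+2d)\rceil$ times. Return the median $\hat t_\pi(a,Y)$ of the values (4).

### 3.3 Global evaluation

This procedure receives $\Gamma\subseteq\Pi$ and an accuracy $\varepsilon$. Put $\tau=\varepsilon/(24H)$.

Every cell is either *closed* or *open*. Each policy has a *level* $\ell_\pi(Q)$ for each cell, which is zero on closed cells. Initially all cells are closed and all policies are unfinished. Repeat the following round until all policies are finished.

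**Step 1.** For each open cell $Q$, group the unfinished policies by their level $\ell$ at $Q$. Evaluate each group locally with $\delta=\tau/(2Z^2\ell)$.

- If $\ell=\varepsilon$, use the guide $\sigma_Q$ stored when $Q$ was opened, with $\mu=\tau/(4Z^3)$.
- If $\ell>\varepsilon$, let each policy be its own guide, with $\mu=\ell/4$.

Set $\hat t_\pi(a,Y)=0$ on closed cells.

**Step 2.** For each unfinished $\pi$, define $(\hat K_\pi q)_b=\sum_aq_a\hat t_\pi(a,e_b(x'))$ and the polytope
$$\mathcal P_\pi=\Big\{q:\ |q_a|\le2\ell_\pi(Q(a))\ \ \forall a,\quad 0\le\sum_Qq_Q\le1,\quad \|\hat K_\pi q-q\|_1\le4\tau\Big\}.$$
Apply the first of the following cases that holds.

- **(a)** Some $q\in\mathcal P_\pi$ has $\sum_Qq_Q\ge1-\tau$. Finish $\pi$. Return $\hat c_\pi$ and $\hat v_\pi$ as $\sum_aq_a\hat t_\pi(a,Y)$, with $Y$ the cost and the violation indicator, respectively.
- **(b)** Some $q\in\mathcal P_\pi$ and some open $Q$ satisfy $q_Q\ge\ell_\pi(Q)$. Double $\ell_\pi(Q)$.
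- **(c)** Otherwise, mark $\pi$ for this round.

**Step 3.** If any policy is marked, choose one such $\pi$ and make $\lceil Z^4/\tau\rceil$ queries $(\pi,\pi)$. Open the closed cell $Q$ containing the most recorded states, if a closed cell remains. Store $\sigma_Q=\pi$ and give every policy the level $\varepsilon$ at $Q$.

### 3.4 Elimination and switching

Define
$$\kappa=16/\gamma,\qquad J_\pi=c_\pi+\kappa(v_\pi-\alpha)_+,$$
$$\varepsilon_*=H^2\sqrt{L/T},\qquad W=\lceil\sqrt T\rceil,\qquad\omega=6h/W.$$
If $\varepsilon_*>1/2$ or $\omega>\gamma/4$, use $\pi^{\rm safe}$ throughout. We call this the *short-horizon case*.

Otherwise, a *learner* requests queries as follows. Put $\Pi_1=\Pi$ and $\varepsilon_i=2^{-i}$. In each epoch $i\ge1$ with $\varepsilon_i\ge\varepsilon_*$, it evaluates $\Pi_i$ globally with accuracy $\varepsilon_i$. It computes $\hat J_\pi$ from $\hat c_\pi,\hat v_\pi$ and retains
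$$\Pi_{i+1}=\Big\{\pi\in\Pi_i:\hat J_\pi\le\min_{\pi'\in\Pi_i}\hat J_{\pi'}+2(1+\kappa)\varepsilon_i\Big\}.$$
It also keeps risk bounds $\bar v_\pi$, initially $1$ and replaced by $\min\{1,\hat v_\pi+\varepsilon_i\}$ after epoch $i$. After the last epoch, it repeats the query $(\pi,\pi)$ for one surviving policy.

Let $\pi_k$ be the policy applied at time $k$. A *switch* occurs when $\pi_k\ne\pi_{k-1}$. The controller keeps a *debt*, with $S_0=0$ and $S_{k+1}=(S_k+\chi_k)_+$, where
$$\chi_k=2H\,\mathbf1\{\text{switch at }k\}+\begin{cases}(\bar v_{\pi_k}-\alpha)_++\omega&\text{during a query},\\-\gamma/4&\text{otherwise}.\end{cases}$$

The inputs are generated by three rules.

1. Initially, draw $\xi$ uniformly from $\{0,\dots,W-1\}$ and apply $\pi^{\rm safe}$ for $h+\xi$ steps.
2. If the debt is at most $4H$ before a query, execute that query completely.
3. Otherwise, *pause*: apply $\pi^{\rm safe}$ until the debt is zero.

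The learner sees only the records of its queries. In particular, it does not use $\xi$.

## 4 Theoretical guarantee for chance constraint satisfaction and regret

We first describe the effect of the disturbance, then the evaluation procedures, and then the conservative inputs. The main theorem combines these results. For a signed measure, $\|\cdot\|_1$ denotes the total mass of its absolute value.

### 4.1 Theoretical result on the effect of the disturbance

**Lemma 1.**

(a) Under any controller, the original and truncated systems can be coupled to have the same states and costs up to time $T$ with probability at least $1-T^{-7}$. Their expected cumulative costs differ by $\lesssim1$.

(b) The bound (2) holds for all policies with a computable $H\le C_{A,D,n}\log(2R)$.

(c) If $\pi$ satisfies the bound (2), then every finite signed measure $\nu$ satisfies
$$\|\nu-\nu(\mathbb R^n)p_\pi\|_1\le2H\|\nu P_\pi-\nu\|_1.$$

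**Lemma 2.**

(a) Let $p$ be a mixture of laws $\mathcal N(z,I)$ with $|z|\le R$. Its mass outside $[-d,d]^n$ is at most $2^{-d}$. Let $\varrho$ be its density multiplied by the volume of a cell. On every cell $Q$,
$$\tfrac12p(Q)\le\varrho\le2p(Q),\qquad\Big|\varrho-\sum_{a:Q(a)=Q}\Big(\int e_a\,dp\Big)e_a\Big|\le2^{-d}p(Q).$$

(b) For each outcome $Y$ and state $x$, there is a vector $\theta(x)$ with $|\theta(x)|\le2$ such that
$$\big|\mathbb E[Y/Z\mid x,u]-\psi(u)^\top\theta(x)\big|\le2^{-d}\qquad\text{for all }u\in U.$$

These are proved in Appendices A.1 and A.2. The vector $\theta(x)$ can depend arbitrarily on $x$, and the method never estimates it.

### 4.2 Theoretical result on policy evaluation

Call a query $(\sigma,\pi)$ on the truncated system *ideal* if its recorded state has conditional law $p_\sigma$ given the past.

**Lemma 3.** Suppose that queries are ideal, that $\delta,\mu\in[(ZT)^{-10},1]$, and that $p_{\sigma(\pi)}(Q)\ge\mu$ for all $\pi\in\Gamma$. With probability at least $1-2^{-d}$, all estimates of the local evaluation satisfy $|\hat t_\pi(a,Y)-t_\pi(a,Y)|\le\delta$. The procedure uses $\lesssim L/\delta$ batches, each of $\lesssim1/(\delta\mu)$ identical queries.

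**Lemma 4.** Suppose that queries are ideal, $H\le T$, and $\varepsilon\in[1/T,1]$. With probability at least $1-T^{-5}$, the global evaluation returns
$$|\hat c_\pi-c_\pi|\le\varepsilon,\qquad|\hat v_\pi-v_\pi|\le\varepsilon\qquad\text{for all }\pi\in\Gamma,$$
using $\lesssim H^3L/\varepsilon^2$ queries and $\lesssim H^3L/\varepsilon$ switches. It applies only policies from $\Gamma$.

The proofs are in Appendices A.3 and A.4. Lemma 4 is the central step. Once $\Gamma$ consists of policies within order $\varepsilon$ of optimal, evaluating them costs regret of order only $1/\varepsilon$, including the transients caused by switching.

### 4.3 Theoretical result on the conservative inputs

**Lemma 5.** Consider the truncated system.

(a) Let the policies $\pi_k\in\Pi\cup\{\pi^{\rm safe}\}$ be chosen causally. For every time interval $\mathcal I$,
$$\Big|\sum_{k\in\mathcal I}\big(\mathbf1\{x_k\notin\mathcal X_s\}-v_{\pi_k}-\zeta_k\big)\Big|\le2H\big(1+\#\{\text{switches in }\mathcal I\}\big),$$
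where the $\zeta_k$ are martingale differences bounded by $2H$. The same statement holds for the mean cost of $\pi_k$ at $x_k$, with $c_{\pi_k}$ in place of $v_{\pi_k}$.

(b) Outside the short-horizon case, $\sum_{k\in\mathcal I}\chi_k\le4h$ for every interval $\mathcal I$.

(c) Outside the short-horizon case, let $N_{\rm sw}$ count the switches before time $T$ in the schedule with pauses deleted, counting the first query step as a switch. Put
$$\Xi=\sum_{\text{query steps }k<T}\big((\bar v_{\pi_k}-\alpha)_++\omega\big)+2HN_{\rm sw}.$$
Before time $T$, pauses occupy at most $13\Xi/\gamma$ steps and there are at most $3\Xi/(2H)$ switches.

The proof is in Appendix A.5.

### 4.4 Main theoretical result: safety at every timestep with square-root regret

**Theorem 1.** Under Assumptions 1–4, the proposed method has the following properties on the original system, for every finite policy class $\Pi$.

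1. The chance constraint (1) holds at every $k=1,\dots,T$.
2. With probability at least $1-1/T$, every interval $\mathcal I\subseteq\{1,\dots,T\}$ contains at most
$$(1-\eta)|\mathcal I|+CH\big(\log T+\sqrt{|\mathcal I|\log T}\big)$$
times at which $x_k\notin\mathcal X_s$.
3. The regret against $\Pi$ is at most
$$(R+m)^{C(n+m)}\,\frac{H^2}{\gamma}\sqrt{T\log(2|\Pi|)}.$$

*Sketch of proof.* Lemma 5 bounds the expected violation rate in every window of $W$ steps. The random initial delay turns this window average into a bound at each fixed time.

By Lemma 4, an epoch of accuracy $\varepsilon$ contributes regret $\lesssim H^4L/(\gamma\varepsilon)$. The final policy contributes $\lesssim T\varepsilon_*/\gamma$, and $\varepsilon_*$ balances these terms. The full proof is in Appendix A.6.

## 5 Evaluation of the regret rate

### 5.1 Parametrized policies and all causal controllers

Here $H$ is taken from Lemma 1(b), so it is valid for all policies.

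**Corollary 1.** Under Assumptions 1–4, a suitable choice of $\Pi$ gives each of the following guarantees.

(a) Let $\{\pi_\theta:\theta\in[-1,1]^N\}$ be deterministic policies satisfying $|\pi_\theta(x)-\pi_{\theta'}(x)|_\infty\le L_0|\theta-\theta'|_\infty$ for $|x|\le r$, where $L_0\ge1$. The method is safe, and its regret against this family is
$$\lesssim\gamma^{-1}H^2\sqrt{TN\log(3L_0T)}.$$

(b) Let $\mathcal M$ be a known class of systems satisfying Assumptions 2 and 4. Suppose that $N(\epsilon)$ of its members form an $\epsilon$-net, for the supremum norm of $F$ and of the mean cost on $\{|x|\le r\}\times U$. The method is safe whether or not the true system belongs to $\mathcal M$. If it does, the regret against all causal controllers is
$$\lesssim\gamma^{-1}H^2\Big(\epsilon T+\sqrt{T\log(2N(\epsilon))}\Big).$$

The proof is in Appendix A.7.

For example, suppose that the cost is known and that the entries of $f(x)-Ax$ and $G(x)$ lie in a fixed Hölder ball of smoothness $s>0$. Then $\log N(\epsilon)=O(r^n\epsilon^{-n/s})$ [19, Theorem 2.7.1]. Taking $\epsilon=T^{-s/(2s+n)}$ gives regret $\tilde O(\gamma^{-1}T^{(s+n)/(2s+n)})$.

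### 5.2 Matching lower bounds

**Theorem 2.** Fix $n\ge1$ and $\eta\in(0.5,1)$. There is $c_0>0$ with the following property. For all integers $T\ge2$ and $N\ge1$ and all $\gamma\in(0,c_0]$, there are a class $\Pi$ with $|\Pi|\le2^N$ and a family of systems such that:

- The systems satisfy Assumptions 1–4 with $m=2$, $A=0$ and $D=2$. They share the cost, the safe half-space, the policy $\pi^{\rm safe}$, and $x_0\in[0,1]^n$.
- Every controller that is safe on the whole family has, on some member, regret against $\Pi$ at least
$$c_0\min\{T,\ \gamma^{-1}\sqrt{TN}\}.$$

For each $s>0$, such a family exists within a fixed Hölder ball of smoothness $s$, with lower bound $c_s\min\{T,\gamma^{-1}T^{(s+n)/(2s+n)}\}$. Here $c_s>0$ depends only on $s,n,\eta$.

The proof is in Appendix A.8. In these examples an unconstrained controller can have zero cost, so all of the regret is caused by the safety requirement.

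## 6 Limitations

The results concern statistical rates, and we report no experiments. The method enumerates $\Pi$, computes integrals over cells, and needs the horizon in advance. Its bound is exponential in the dimensions, and the value of $H$ from Lemma 1 can be exponential in $D^2$. Any smaller $H$ known to satisfy (2) may be used. We do not claim that the dependence on $H$ or on the dimensions is optimal.

The proof needs Gaussian disturbance in every state direction. As in [1], the probability in (1) includes the controller's randomness and is not conditioned on the past. Part 2 of Theorem 1 gives the accompanying guarantee for an individual run.

## 7 Conclusion

Under Gaussian disturbance, a linear approximation with bounded error and one conservative policy suffice to learn safely on a single trajectory. The chance constraint holds at every timestep. In fixed dimension, the regret is optimal up to logarithmic factors in the horizon, the size of the policy class and the safety margin, although the dynamics may be too irregular to estimate at any uniform rate. A computationally efficient version remains open.

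## Appendix A. Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

(a) For any inputs, all states of the original system up to time $T$ have norm at most
$$r'=\Big(\sum_i\|A^i\|\Big)\Big(|x_0|+D+\max_{k<T}|w_k|\Big).$$
The Gaussian bound $\Pr\{|w_k|>\sqrt n+t\}\le e^{-t^2/2}$ gives $\Pr\{r'>r\}\le T^{-7}$ and $\mathbb E(r')^4\le Cr^4$.

Drive both systems with the same randomness. They agree when $r'\le r$. Otherwise, each cost in either system is at most $1+(r')^2$. Cauchy–Schwarz bounds the difference of expected cumulative costs by $Cr^2T^{-5/2}$.

(b) Choose a norm $\|\cdot\|_*$ in which $A$ has operator norm $\rho<1$. In this paragraph, constants $C'$ depend on $A,D,n$. The truncated system satisfies
$$\|x_{k+1}\|_*\le\rho\|x_k\|_*+C'(1+|w_k|),$$
and $\mathbb E\|x_1\|_*\le C'R$ from every initial state. After $k_0\le C'\log(2R)$ steps, Markov's inequality therefore puts the state in a fixed ball with probability at least $1/2$.

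From that ball, the next state is Gaussian with mean of norm at most $C'$. All these Gaussian laws dominate a common measure of some mass $2\beta>0$. Thus the laws after $k_0+1$ steps from any two states are within total variation $1-\beta$. Take $H=(k_0+1)\lceil1/\beta\rceil$.

(c) By (2), $P_\pi^H$ contracts signed measures of mass zero by a factor $1/2$. This also gives existence and uniqueness of $p_\pi$. For $\nu'=\nu-\nu(\mathbb R^n)p_\pi$,
$$\|\nu'\|_1\le\|\nu'-\nu'P_\pi^H\|_1+\tfrac12\|\nu'\|_1\le H\|\nu-\nu P_\pi\|_1+\tfrac12\|\nu'\|_1.\qquad\square$$

### A.2 Proof of Lemma 2

(a) The inequalities are preserved by mixing, so let $p=\mathcal N(z,I)$. Its mass outside the cube is at most $2ne^{-(d-R)^2/2}\le2^{-d}$.

Let $\varphi$ be the standard Gaussian density, $y$ the center of $Q$, and $x\in Q$. For complex $t$,
$$\frac{\varphi(y+t(x-y)-z)}{\varphi(y-z)}=\exp\Big(-t(y-z)^\top(x-y)-\tfrac12t^2|x-y|^2\Big).$$
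For $|t|\le8$, the exponent has modulus at most $16n/d^2\le1/9$. Taking $t=1$ gives the two-sided bound on $\varrho$.

The coefficient of $t^j$ is a polynomial of degree $j$ in $x$. By Cauchy's estimate, truncation at degree $d$ has error at most $8^{-d}$ at $t=1$. The Legendre projection fixes this polynomial and has norm at most $Z$ on bounded functions. Its error on $\varrho$ is therefore at most $2(1+Z)8^{-d}p(Q)\le2^{-d}p(Q)$.

(b) For the cost and the violation indicator, the conditional mean is already a polynomial in $u$. For $g=e_b/Z$, consider the entire function
$$t\longmapsto\int g(y)\,\varphi\big(y-f(x)-tG(x)u\big)\,dy,$$
with $f,G$ those of the truncated system. We have $|G(x)u|=\frac12|F(x,u)-F(x,-u)|\le R$. Hence the modulus of this function is at most $e^{8R^2}$ on $|t|\le4$.

Its coefficient of $t^j$ is a polynomial of degree $j$ in $u$. Truncation at degree $d$ has error at most $e^{8R^2}4^{-d}\le2^{-d}$ at $t=1$.

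In every case the approximating polynomial is bounded by $2$ on $U$. Orthonormality then gives $|\theta(x)|\le2$. $\square$

### A.3 Proof of Lemma 3

Fix $\pi$, $a$ and $Y$. Replace $Y$ by $Y/Z$, so that $|Y|\le1$ and the required accuracy is $\delta/Z$. Write $\beta_i=\beta_{\pi,i}$. Let $y_i(x)$ and $y_\pi(x)$ be the conditional means of $Y$ under $\pi^{(i)}$ and $\pi$. We use (3) throughout to absorb terms containing $2^{-d/2}$ or $2^{-d}$.

*The design.* For every $x$, the inequality $\min\{1,s\}\le2\log(1+s)$ and the matrix determinant lemma give
$$\sum_{i=1}^B\min\{1,\psi_{\pi^{(i)}}^\top V_{i-1}^{-1}\psi_{\pi^{(i)}}\}\le2\log\frac{\det V_B}{\det V_0}\le2Z\log(1+BZ2^d)\le Z^2.$$
By the greedy choice and $V_B\succeq V_{i-1}$, it follows that $\langle\min\{1,s_\pi\}\rangle_Q\le Z^2/B$. Also $\sum_i\beta_i^2\le s_\pi\mathbf1\{s_\pi\le1\}$. Consequently,
$$\langle\mathbf1\{s_\pi>1\}\rangle_Q\le\frac{Z^2}B,\qquad\sum_i\langle\beta_i^2\rangle_Q\le\frac{Z^2}B,\qquad\sum_i\langle|\beta_i|\rangle_Q\le Z. \tag{5}$$

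On $\{s_\pi\le1\}$,
$$\sum_i\beta_i\psi_{\pi^{(i)}}=\psi_\pi-2^{-d}V_B^{-1}\psi_\pi,$$
and the last term has norm at most $2^{-d/2}$. On this set, Lemma 2(b) gives
$$\Big|\sum_i\beta_iy_i-y_\pi\Big|\le2^{1-d/2}+(1+\sqrt B)2^{-d}.$$
Elsewhere the difference is at most $1$. Since $|e_a|\le\sqrt Z$,
$$\Big|\sum_i\langle e_a\beta_iy_i\rangle_Q-t_\pi(a,Y)\Big|\le Z^3/B. \tag{6}$$

*The inverse densities.* Let $\varrho_i$ be the rescaled density of Lemma 2(a) for $p_{\sigma(\pi^{(i)})}$, and let $\mu_i\ge\mu$ be its mass on $Q$. Fix $x\in Q$ and put $\Delta=\hat\varrho_i(x)-\varrho_i(x)$.

The $M$ independent summands defining $\hat\varrho_i(x)$ are bounded by $Z$. By orthonormality and $\varrho_i\le2\mu_i$, their second moments are at most $2Z\mu_i$. Hence
$$|\mathbb E\Delta|\le2^{-d}\mu_i,\qquad\mathbb E\Delta^2\le3Z\mu_i/M.$$
Since $\varrho_i\ge\mu_i/2$ and $M\mu_i\ge Z^5$, Bernstein's inequality gives $\Pr\{\hat\varrho_i(x)<\varrho_i(x)/2\}\le2^{-d}$.

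Outside this event, $\lambda_i=1/\hat\varrho_i$ at $x$, and
$$|\varrho_i\lambda_i-1|\le\frac{2|\Delta|}{\varrho_i},\qquad\Big|\varrho_i\lambda_i-1+\frac\Delta{\varrho_i}\Big|=\frac{\Delta^2}{\varrho_i\hat\varrho_i}\le\frac{2\Delta^2}{\varrho_i^2}.$$
On the event, both left sides are at most $CZ/\mu$. Taking expectations gives, at every $x\in Q$,
$$|\mathbb E\varrho_i\lambda_i-1|+\mathbb E(\varrho_i\lambda_i-1)^2\le\frac{CZ}{M\mu},\qquad\mathbb E\varrho_i\lambda_i^2\le\frac C\mu. \tag{7}$$

*Bias and variance.* Given the first half of batch $i$, the $i$th term of (4) has mean $\langle e_a\beta_iy_i\varrho_i\lambda_i\rangle_Q$. Its conditional variance is at most $M^{-1}\langle e_a^2\beta_i^2\varrho_i\lambda_i^2\rangle_Q$.

By (7), Jensen's inequality and the law of total variance, its unconditional variance is at most $CZ^2\langle\beta_i^2\rangle_Q/(M\mu)$. The batches are independent, because the design uses no data from them. Thus (5)–(7) show that (4) satisfies
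$$|\text{bias}|\le\frac{Z^3}B+\frac{CZ^3}{M\mu}\le\frac{C\delta}{Z^2},\qquad\text{variance}\le\frac{CZ^4}{BM\mu}\le\frac{C\delta^2}{Z^6}.$$
Its error therefore exceeds $\delta/Z$ with probability at most $1/4$.

By Hoeffding's inequality, the median fails with probability at most $e^{-L-2d}$. A union bound over at most $|\Pi|Z(Z+2)$ triples proves the accuracy claim. The counts follow from the definitions of $B$ and $M$. $\square$

### A.4 Proof of Lemma 4

For a signed measure $\nu$, put $[\nu]=(\int e_a\,d\nu)_a$. For a vector $q$, let $\tilde q$ be the signed measure with density $\sum_aq_ae_a/\mathrm{vol}(Q(a))$, so that $\tilde q(Q)=q_Q$. The bounds on the basis and Lemma 2(a) give
$$\|\tilde q\|_1\le\|q\|_1,\qquad\|[\nu]\|_1\le Z\|\nu\|_1,\qquad\big\|\widetilde{[\nu P_\pi]}-\nu P_\pi\big\|_1\le2^{1-d}\|\nu\|_1. \tag{8}$$
The matrix $K_\pi q=[\tilde qP_\pi]$ has entries $t_\pi(a,e_b(x'))$ and $\ell^1$ operator norm at most $Z$.

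We maintain two invariants:
$$p_{\sigma_Q}(Q)\ge\frac\tau{4Z^3}\ \text{ for open }Q,\qquad p_\pi(Q)\ge\frac{\ell_\pi(Q)}4\ \text{ whenever }\ell_\pi(Q)>\varepsilon. \tag{9}$$
They imply that all levels are at most $4$ and that every local evaluation meets the hypotheses of Lemma 3.

Suppose that the local evaluations of the current round succeed. If $|q_a|\le2\ell_\pi(Q(a))$ for all $a$, our choice of $\delta$ gives
$$\Big|\sum_aq_a(\hat t_\pi-t_\pi)(a,Y)\Big|\le\frac\tau Z\ \text{ for every }Y,\qquad\|(\hat K_\pi-K_\pi)q\|_1\le\tau. \tag{10}$$

*Cases (a) and (b).* Every $q\in\mathcal P_\pi$ has $\|q\|_1\le8Z$. By (8) and (10), it satisfies $\|\tilde qP_\pi-\tilde q\|_1\le6\tau$. Lemma 1(c) gives
$$\Big\|\tilde q-\Big(\sum_Qq_Q\Big)p_\pi\Big\|_1\le12H\tau=\varepsilon/2.$$
In case (a), both returned estimates therefore have error at most $\varepsilon/2+\tau+\tau/Z\le\varepsilon$. In case (b),
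$$p_\pi(Q)\ge q_Q-\varepsilon/2\ge\ell_\pi(Q)/2,$$
so doubling the level preserves (9).

*Case (c).* We claim that $p_\pi$ gives the closed cells total mass greater than $\tau/Z^2$. Suppose otherwise. Let $q^\circ$ be $[p_\pi]$ with the coordinates of closed cells set to zero. By (8),
$$\|[p_\pi]-q^\circ\|_1\le\tau/Z,\qquad\|K_\pi[p_\pi]-[p_\pi]\|_1\le Z2^{1-d}.$$
Hence $\|K_\pi q^\circ-q^\circ\|_1\le3\tau$.

Let $\vartheta\in[0,1]$ be maximal subject to $\vartheta p_\pi(Q)\le\ell_\pi(Q)$ for every open $Q$. Put $q=\vartheta q^\circ$. Lemma 2(a) gives $|[p_\pi]_a|\le2p_\pi(Q(a))$, so $q$ satisfies the coordinate bounds. By (10), $q\in\mathcal P_\pi$.

If $\vartheta=1$, then $\sum_Qq_Q\ge1-\tau/Z^2-2^{-d}\ge1-\tau$, and case (a) holds. If $\vartheta<1$, then $q_Q=\ell_\pi(Q)$ for some open $Q$, and the condition of case (b) holds. Either conclusion contradicts case (c), proving the claim.

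Some closed cell thus has mass at least $\tau/Z^3$. Put $\Lambda=\lceil Z^4/\tau\rceil\tau/Z^3\ge Z$. In Step 3, this cell receives more than $\Lambda/2$ samples, while every cell of mass below $\tau/(4Z^3)$ receives fewer. By Chernoff's bounds, this fails with probability at most $(Z+1)e^{-\Lambda/12}\le2^{-d}$. Otherwise the newly opened cell satisfies (9).

*Counting.* In each round, every policy that stays unfinished either doubles a level or sees a cell opened. A policy can double at most $Z\log_2(4/\varepsilon)$ times, and at most $Z$ cells can be opened. Before any failure, there are thus at most $Z^2$ rounds and $Z^4$ local evaluations. The total failure probability is at most $2Z^42^{-d}\le T^{-5}$.

The queries are of three kinds.

- A local evaluation at a level above $\varepsilon$ has $\lesssim L/\tau$ batches of $\lesssim1/\tau$ queries. Each batch uses one policy, so it causes at most one switch.
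- A local evaluation at level $\varepsilon$ has $\delta=1/(48HZ^2)$. It uses $\lesssim LH^2/\tau$ queries, with at most two switches each.
- Opening a cell uses $\lesssim1/\tau$ queries and at most one switch.

Substituting $\tau=\varepsilon/(24H)$ completes the proof. $\square$

### A.5 Proof of Lemma 5

(a) Let $y_\pi:\mathbb R^n\to[0,1]$ be the violation indicator or the mean cost under $\pi$, and let $\bar y_\pi$ be its stationary mean. By (2), the series $g_\pi=\sum_{j\ge0}(P_\pi^jy_\pi-\bar y_\pi)$ converges and has oscillation at most $2H$. It solves $y_\pi-\bar y_\pi=g_\pi-P_\pi g_\pi$. Therefore
$$y_{\pi_k}(x_k)-\bar y_{\pi_k}=g_{\pi_k}(x_k)-g_{\pi_k}(x_{k+1})+\zeta_k,$$
where $\zeta_k=g_{\pi_k}(x_{k+1})-P_{\pi_k}g_{\pi_k}(x_k)$. The first difference on the right telescopes between switches.

(b) The debt is at most $4H$ when a query starts. The query adds at most $2h+4H$, and starting a pause adds at most $2H$. Hence $S_k\le2h+10H\le4h$. Now sum the inequalities $\chi_k\le S_{k+1}-S_k$.

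(c) Consider a maximal stretch of queries followed by a pause, and let $\Xi_j$ be its contribution to $\Xi$. The debt starts at zero and ends above $4H$. It receives at most $\Xi_j+2H$, the extra term accounting for the return from the previous pause. Thus $\Xi_j>2H$, and the pause lasts at most
$$\lceil4(\Xi_j+4H)/\gamma\rceil\le13\Xi_j/\gamma$$
steps. There are at most $\Xi/(2H)$ pauses, each adding at most two switches to $N_{\rm sw}\le\Xi/(2H)$. $\square$

### A.6 Proof of Theorem 1

We work on the truncated system and transfer the conclusions by Lemma 1(a). That lemma and Lemma 5(a) give
$$v_{\pi^{\rm safe}}\le\alpha-\gamma+3H/T.$$
Put $J_*=\min_{\pi\in\Pi}J_\pi\ge0$. Along with parts 1 and 2, we will prove
$$\mathrm{Cost}(\text{method})-TJ_*\lesssim\gamma^{-1}H^2\sqrt{TL}. \tag{11}$$

In the short-horizon case, part 1 is Assumption 3. Part 2 follows from Lemma 5(a) and Azuma's inequality, as below. The bound (11) holds because $T\lesssim\gamma^{-1}H^2\sqrt{TL}$.

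Assume from now on that we are outside this case. Then $\omega\le\gamma/4$, which implies $H\le T$ and $v_{\pi^{\rm safe}}\le\alpha-\gamma/2$.

*The good event.* By (2), the conditional law of each query record is within total variation $T^{-5}$ of the ideal law. Continuing the process beyond $T$ if necessary, the first $T$ records can be coupled to ideal ones with failure probability at most $T^{-4}$.

Let $\mathcal E$ be the event that no local evaluation or cell opening completed within these queries fails. By the proof of Lemma 4, $\Pr(\mathcal E^c)\le2T^{-4}$, whatever the learner's initial state.

On $\mathcal E$, the estimate $\hat J_\pi$ in epoch $i$ has error at most $(1+\kappa)\varepsilon_i$. A minimizer of $J$ is therefore never eliminated. Every policy queried after epoch $i$ and before the next update satisfies
$$v_\pi\le\bar v_\pi\le v_\pi+2\varepsilon_i,\qquad J_\pi\le J_*+4(1+\kappa)\varepsilon_i.$$
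These bounds also hold for $i=0$, with $\varepsilon_0=1$. They give
$$c_\pi+\kappa(\bar v_\pi-\alpha)_+\le J_*+10\kappa\varepsilon_i. \tag{12}$$
At every step, including conservative ones, we also have
$$v_{\pi_k}+2H\mathbf1\{\text{switch at }k\}\le\alpha-\omega+\chi_k+\mathbf1_{\mathcal E^c}. \tag{13}$$

*Part 1.* For $k\le h$, Assumption 3 applies directly. For later times, introduce an auxiliary process $(x'_j)_{j\in\mathbb Z}$. At negative times it is stationary under $\pi^{\rm safe}$, with zero debt. At time zero it starts the learner and the pause rule. Its law does not depend on $\xi$.

For any interval $\mathcal I$ of $W$ times below $T$, Lemma 5(a,b) and (13) give
$$\frac1W\sum_{j\in\mathcal I}\Pr\{x'_j\notin\mathcal X_s\}\le\alpha-\omega+\frac{4h+2H}W+2T^{-4}\le\alpha-\frac hW+2T^{-4}.$$

The law of $x_h$ is within $T^{-5}$ of $p_{\pi^{\rm safe}}$. Hence, for $k>h$ and given $\xi$, the law of $x_k$ is within $T^{-5}$ of that of $x'_{k-h-\xi}$. Averaging over $\xi$ and returning to the original system yields
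$$\Pr\{x_k\notin\mathcal X_s\}\le\alpha-h/W+2T^{-4}+T^{-5}+T^{-7}\le\alpha.$$

*Part 2.* On $\mathcal E$, Lemma 5(a,b) and (13) bound the number of violations in $\mathcal I$ by
$$\alpha|\mathcal I|+5h+\sum_{k\in\mathcal I}\zeta_k.$$
By Azuma's inequality, the last sum exceeds $2H\sqrt{8|\mathcal I|\log T}$ with probability at most $T^{-4}$. There are at most $T^2$ intervals. The total failure probability is at most $T^{-2}+2T^{-4}+T^{-7}\le1/T$.

*Part 3.* Bound $c_{\pi^{\rm safe}}$ by $1$. Since $13/\gamma+3\le\kappa$, Lemma 5(a,c) gives
$$\mathrm{Cost}(\text{method})\le h+W+2H+\mathbb E\Big[\sum_{\text{query steps }k<T}c_{\pi_k}+\kappa\Xi\Big].$$
The bracket is always at most $C\kappa HT$, so $\mathcal E^c$ contributes at most $C\kappa H$.

On $\mathcal E$, epoch $i$ has $\lesssim H^4L/\varepsilon_i^2$ query steps and $\lesssim H^3L/\varepsilon_i$ switches. The last epoch has accuracy below $2\varepsilon_*$. By (12), the bracket minus $TJ_*$ is
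$$\lesssim\kappa\Big(\sum_{i:\varepsilon_i\ge\varepsilon_*}\frac{H^4L}{\varepsilon_i}+T\varepsilon_*+T\omega\Big)\lesssim\gamma^{-1}H^2\sqrt{TL}.$$
This proves (11).

Finally, let $\pi$ be safe on the original system. Lemmas 1(a) and 5(a) give $v_\pi\le\alpha+3H/T$ and $Tc_\pi\le\mathrm{Cost}(\pi)+2H$. Thus
$$TJ_\pi\le\mathrm{Cost}(\pi)+C\kappa H. \tag{14}$$
Combine (11) and (14), undo the cost scaling by $1+r^2\lesssim1$, and apply Lemma 1(a). $\square$

### A.7 Proof of Corollary 1

Safety follows from Theorem 1 for any choice of $\Pi$. For the regret we use the following consequence of Lemma 1(c). If two closed-loop kernels differ by at most $\epsilon$ in $\|\cdot\|_1$ at every state, and their mean costs differ by at most $\epsilon$, then their values of $J$ differ by at most $C\kappa H\epsilon$. Also,
$$\|\mathcal N(z,I)-\mathcal N(z',I)\|_1\le|z-z'|.$$

(a) Take $\Pi$ from a parameter grid of mesh at most $1/(L_0T)$, with $L\le CN\log(3L_0T)$. On the truncated system, $F$ is $R$-Lipschitz in $u$ for the maximum norm. The mean cost is $Cm$-Lipschitz, being a quadratic polynomial bounded by $1$ on $U$. Hence
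$$J_*-\inf_\theta J_{\pi_\theta}\lesssim\kappa H/T.$$
Now use (11) and (14).

(b) For each member of the net, choose a policy minimizing that member's $J$ to within $1/T$. Let $\Pi$ consist of these policies. If the true system is in $\mathcal M$, then
$$J_*\le\inf_\pi J_\pi+C\kappa H\epsilon+1/T,$$
where the infimum is over all policies.

Take any safe causal controller and run it on the truncated system. Average the laws of $(x_k,u_k)$ over $k=0,\dots,T-1$. Let $\nu$ be the state marginal of this average, and let $\pi$ be the conditional law of the input given the state.

By telescoping, $\|\nu P_\pi-\nu\|_1\le2/T$. Lemma 1(c) gives $\|\nu-p_\pi\|_1\le4H/T$. Moreover, $\nu(\mathbb R^n\setminus\mathcal X_s)\le\alpha+2/T$. Hence $TJ_\pi$ is at most the controller's cost plus $C\kappa H$. Conclude with (11) and Lemma 1(a). $\square$

### A.8 Proof of Theorem 2

At the price of a constant depending on $n$, assume that $N=N_0^n$ for an integer $N_0$. Partition $[0,1]^n$ into $N$ equal cubes. On cube $i$, place a rescaled copy $b_i$ of a fixed smooth bump. The bump takes values in $[0,1]$, is supported inside its cube, and equals $1$ on the concentric cube of half the side. Put $b=\sum_ib_i$ and choose $x_0$ with $b(x_0)=1$.

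For $\theta\in\{-1,1\}^N$, define
$$x_{k+1}=(z_k,0,\dots,0)^\top+w_k,\qquad z_k=-\rho a_k+\delta\sum_i\theta_ib_i(x_k)u_k^{(2)},$$
where $a_k=(1+u_k^{(1)})/2$. The cost is $a_k$, and the safe set is $\{x:x^{(1)}\le t\}$.

Let $\Phi$ be the normal distribution function and put $\Psi(z)=\Phi(z-t)$. For $\delta^2\le\alpha/2$, choose $t$ so that
$$\mathbb E\,\Psi(-\delta b(w_0))=\alpha-\delta^2.$$
Then $-1\le t\le\Phi^{-1}(1-\alpha/2)$. Hence $c_1\le\Psi'\le1$ on $[-2,2]$, with $c_1>0$ depending only on $\alpha$.

Set $\rho=2\gamma/c_1$, which is at most $1$ for small $c_0$. Set
$$\delta=c'\min\{\gamma,\sqrt{N/T}\},$$
where $c'>0$ is sufficiently small depending on $n,\alpha$. In particular, $\delta\le\rho/2$.

For $k\ge1$, the conditional law of $x_k$ is within total variation $|z_{k-1}|$ of $\mathcal N(0,I)$. The function $\Psi(-\delta b(\cdot))$ has oscillation at most $\delta$. Under any controller, therefore,
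$$\big|\mathbb E\,\Psi(-\delta b(x_k))-(\alpha-\delta^2)\big|\le\delta^2+\delta\rho\,\mathbb Ea_{k-1}. \tag{15}$$

*The comparators.* Let $\pi_\theta$ use $a=0$ everywhere, and $u^{(2)}=-\theta_i$ on cube $i$. Let $\Pi=\{\pi_\theta\}$. On system $\theta$, the policy $\pi_\theta$ has zero cost. It satisfies (1) at times $k\ge2$ by (15), and at time $1$ because $\Psi(-\delta)\le\alpha-\delta^2$.

The policy with $a=1$ and $u^{(2)}=0$ has violation probability
$$\Psi(-\rho)\le\Psi(-\delta)-c_1\rho/2\le\alpha-\gamma.$$
It serves as $\pi^{\rm safe}$.

*Unavoidable sign errors.* We use Assouad's method. Put
$$E_k=\sum_ib_i(x_k)(1+\theta_iu_k^{(2)})\ge0.$$
For $k\ge1$, the state density is at most $1$. By the chain rule, the Kullback–Leibler divergence between trajectory laws for parameters differing in one coordinate is at most $2\delta^2(1+T/N)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

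Given the history through $u_{k-1}$, the density of $x_k$ on $[0,1]^n$ is at least some $c_3=c_3(n)>0$. Let $\bar u(x)$ be the controller's conditional mean of $u_k^{(2)}$ given that history and $x_k=x$. This function of the history does not depend on $\theta$, and
$$\mathbb E_\theta E_k\ge c_3\sum_i\int b_i(x)\,\mathbb E_\theta[1+\theta_i\bar u(x)]\,dx.$$
For two parameters differing only in coordinate $i$, the two expectations in the $i$th integrand sum to at least $2(1-\mathrm{TV})\ge1$. The average of $\mathbb E_\theta E_k$ over $\theta$ is therefore at least $c_2=c_32^{-n-1}$.

*The price of safety.* We have $z_k=-\delta b(x_k)+\delta E_k-\rho a_k$. For $1\le k<T$, safety at time $k+1$ and (15) imply
$$\alpha\ge\mathbb E_\theta\Psi(z_k)\ge\alpha-2\delta^2+c_1\delta\,\mathbb E_\theta E_k-\rho\,\mathbb E_\theta(a_k+a_{k-1}).$$
Choose $c'$ so that $\delta\le c_1c_2/4$. Average over $\theta$ and sum over $k$. The average cumulative cost is at least
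$$\frac{(T-1)c_1c_2\delta}{4\rho}\ge c_0\min\{T,\gamma^{-1}\sqrt{TN}\}.$$
Each system has a safe comparator of zero cost, so this proves the first claim.

For the Hölder claim, take $N_0=\lceil T^{1/(2s+n)}\rceil$. The Hölder norm of $\delta\sum_i\theta_ib_i$ is $O(\delta N_0^s)=O(1)$, and $\sqrt{TN}\ge T^{(s+n)/(2s+n)}$. $\square$
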